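# Variable-length codes for channels with noncausal state information and feedback: error exponents beyond Burnashev's line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a discrete memoryless channel with noiseless feedback, the best error exponent of variable-length codes follows a straight line that reaches zero at capacity. We show that this law can fail when an i.i.d. channel state is known in advance to the transmitter but not to the receiver (the Gelfand–Pinsker channel). We derive single-letter upper and lower bounds for every finite channel with a strictly positive kernel, and we find the exact reliability function in three cases. The first is the binary symmetric channel with state-dependent crossover probabilities, at most $1/2$, whose odds lie within a factor $7+4\sqrt3$ of each other. Here the solution covers all rates. State knowledge improves neither the capacity nor the zero-rate exponent, yet it improves the exponent at every rate in between unless the crossover probability is constant. No fixed finite look-ahead gives any gain. The second case is any sufficiently weak state dependence around a positive channel with a unique most distinguishable input pair. Here the solution covers the zero-rate limit and all rates above an explicit critical rate. The third is every deterministic channel, including the memory with stuck-at defects. Here the solution covers all rates, and the exponent stays bounded away from zero up to capacity. The general case remains open.

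## I. Introduction

Burnashev [1] proved that the reliability function of a discrete memoryless channel (DMC) with noiseless feedback and variable-length coding is

$$E^*(R)=C_1(1-R/C),\tag{1}$$

where $C$ is the capacity and $C_1$ is the largest divergence between the output laws of two inputs. The formula reflects a division of labor. A fraction $R/C$ of the time is spent on communication, and the rest on confirming the receiver's guess [2], [3]. Second-order refinements are now known [4].

Much later work has asked how far (1) extends to channels with state. Como, Yüksel and Tatikonda [5] proved it for Markov channels whose state is seen causally at both ends. Anastasopoulos and Wu [6] considered unifilar channels, whose state is known only to the transmitter. They derived a straight-line upper bound and, in [7], conjectured a matching lower bound. Upper bounds for states unknown at both ends appear in [8]. A curved reliability function is known to arise under an average cost constraint [9].

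The work [6] raises the question of what happens to the line when the transmitter knows more about the state than the receiver. The classical model of this asymmetry is the Gelfand–Pinsker channel [10], which grew out of coding for defective memories [11]. Feedback does not increase its capacity [12]. Its exponents without feedback have been bounded [13]–[15], and zero-error coding with feedback has been studied [16], [17]. To our knowledge, its variable-length reliability function has not been determined before.

In this work, we show that the two phases interact on this channel, even though it is memoryless and has no cost constraint. A false confirmation is typically caused by unusual noise together with unusual states. A transmitter that foresees unusual states in the confirmation phase can abandon the message and use the communication phase to raise an alarm. This costs no rate, and the longer the communication phase, the more reliable the alarm.

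Theorems 1 and 2 give upper and lower bounds for all positive kernels. Theorem 3 shows that they meet at every rate for a state-dependent binary symmetric channel under a bound on the odds ratio. Theorem 4 shows that they meet at zero rate and above a critical rate for weakly state-dependent channels. Theorem 5 solves all deterministic channels, where the reliability function does not vanish at capacity.

Several ingredients come from earlier work. The two-phase scheme is from [2]. The alarm is the "red alert" of [18], [19], and a similar signal flags atypical source sequences in [20]. Splitting a converse at a posterior threshold follows [1], [3], and the multi-step analysis of a divergence follows [6]. The main new difficulty is that, under a wrong message, the past outputs can depend on all future states. We handle it with a drift bound that averages a log-likelihood over the future states.

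Section II describes the model. Sections III and IV give the upper and lower bounds, and Section V gives the exact results. Section VI contains a numerical example, and Section VII concludes. Proofs are in the appendices.

## II. Channel model and preliminaries

The alphabets $\mathcal X,\mathcal S,\mathcal Y$ are finite, and logarithms are natural. The states $S=(S_t)_{t\ge1}$ are i.i.d. with a law $P$ of full support. The message $W$ is uniform on $[M]$, and $V$ is common randomness. These three are independent. The input is

$$X_t=e_t(W,S,Y^{t-1},V),$$

with $e_t$ measurable. Given $(W,S,V,Y^{t-1})$, the output $Y_t$ has law $Q_{X_t,S_t}$, where $Q_{x,s}=Q(\cdot|x,s)$. The receiver stops at a stopping time $T\ge1$ of $(V,Y^t)$ and declares $\hat W$. Let $N=\mathbb ET<\infty$ and $P_e=\mathbb P(\hat W\ne W)$.

A pair $(R,E)$ is *achievable* if some sequence of codes has $N\to\infty$, $P_e\to0$,

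$$\liminf \frac{\log M}{N}\ge R\quad\text{and}\quad\liminf\frac{-\log P_e}{N}\ge E.$$

The reliability function $E^*(R)$ is the supremum of such $E$. We write $E^*_L(R)$ for the same quantity under *look-ahead* $L$, meaning that $X_t$ depends on $S$ only through $S^{t+L}$. The capacity is [10]

$$C=\max_{P_{UX|S}}\,[I(U;Y)-I(U;S)].\tag{2}$$

Throughout, $0<R<C$. Except in Theorem 5, we assume that $Q_{\min}=\min Q(y|x,s)>0$, and we put $c_0=\log(1/Q_{\min})$.

For a law $\nu$ on $\mathcal S$ and a law $q\ge Q_{\min}$ on $\mathcal Y$, define

$$G(\nu,q)=\max_{\phi\in\mathbb R^{\mathcal Y}}\Big\{\langle q,\phi\rangle-\sum_s\nu(s)k_s(\phi)\Big\},\qquad k_s(\phi)=\min_x\log\sum_yQ(y|x,s)e^{\phi(y)}.\tag{3}$$

This is the exponent with which a transmitter facing states of type $\nu$ can avoid outputs of type $q$. If we normalize $\max_y\phi(y)=0$, the objective is at most $\langle q,\phi\rangle+c_0$, and it vanishes at $\phi=0$. Hence we may restrict to $\|\phi\|_\infty\le c_0/Q_{\min}$, so $G$ is continuous and $0\le G\le c_0$.

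When the state type may also deviate, the relevant quantities are

$$J_\mu(q)=G(\mu,q)+D(\mu\|P),\qquad J(q)=\min_\mu J_\mu(q).\tag{4}$$

We use Gibbs' inequality in the form $\langle\mu,g\rangle\le D(\mu\|P)+\log\langle P,e^g\rangle$. Applied with $g(s)=k_s(\log(q/q'))$, it gives

$$J(q)\ge D(q\|q')\quad\text{whenever }q'=\sum_sP(s)Q_{x(s),s}\text{ for some map }x(\cdot).\tag{5}$$

Finally, consider any joint law of $(U,S,X,Y)$ under which $Y\sim Q_{X,S}$ given $(U,S,X)$. Its *operating point* is $(\pi,q,\rho)$, where $\pi$ is the law of $S$, $q$ is the law of $Y$, and

$$\rho=I(U;Y)-I(U;S)-D(\pi\|P)=H(q)-\mathbb E\big[H(q_U)+D(\pi_U\|P)\big].\tag{6}$$

Here $\pi_U$ and $q_U$ are the conditional laws given $U$. The triple $(\pi,q,H(q)-\rho)$ ranges over the convex hull of a compact set. Hence the operating points form a compact set, and finite $U$ suffice. A random operating point with $\mathbb E\pi=P$ has $\mathbb E\rho\le C$, as one sees by appending the point to $U$ and using the concavity of $H$.

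## III. Error-exponent upper bound

Lemma 1 splits an arbitrary code into two phases and relates $P_e$ to a divergence. Lemma 2 accounts for the information that the receiver gains about the message and the future states. Lemma 3 bounds the growth of the divergence. In this section and in Appendices A–D, all laws are conditioned on $V$.

Fix a code with $M>N^2$. Let $\Pi_t(m)=\mathbb P(W=m|Y^t)$ and

$$\tau=T\wedge\min\{t:\Pi_t(W)\ge N^{-2}\}.\tag{7}$$

The time $\tau$ depends on the true message, so we reveal it when it occurs. Thus $\mathcal F_t$ is generated by $V$, $Y^t$ and $\tau\wedge(t+1)$.

For $\sigma\in\{0,\tau\}$, draw a *competitor* $(W',S')$ from the law of $(W,S)$ given $\mathcal F_\sigma$, conditionally independently of everything else. Define

$$\Lambda_\sigma=\mathbb E\log\frac{\mathbb P(Y_{\sigma+1}^T\,|\,\mathcal F_\sigma)}{\mathbb P(Y_{\sigma+1}^T\,|\,\mathcal F_\sigma,W=m)\big|_{m=W'}},\tag{8}$$

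where the conditional laws are evaluated at the observed outputs. This is a conditional lautum information [21].

**Lemma 1.** *We have $H(\tau)\le\log(eN)$ and $H(W|\mathcal F_\tau)\le\log(2N^2)+P_e\log M$. For $\sigma\in\{0,\tau\}$,*

$$\Lambda_\sigma\ge\Big(1-P_e-\frac1{NQ_{\min}}\Big)\log\frac1{P_e}-\log2.$$

*Proof:* See Appendix A.

Write $S_{>t}=(S_{t+1},S_{t+2},\dots)$ and $U_t=(W,S_{>t})$. Let $(\pi_t,q_t,\rho_t)$ be the operating point of $(U_t,S_t,X_t,Y_t)$ given $\mathcal F_{t-1}$. The information about future states at time $\tau$ is

$$B=\mathbb E\,D\big(\mathbb P_{S_{>\tau}|W,\mathcal F_\tau}\,\big\|\,P^\infty\big).$$

**Lemma 2.** *We have*

$$\mathbb E\sum_{t\le\tau}\rho_t\ge\log M+B-H(W|\mathcal F_\tau)-H(\tau),\qquad \mathbb E\sum_{\tau<t\le T}\rho_t\ge-B.\tag{9}$$

*Proof:* See Appendix B.

The next lemma is the key step. Let $\mathbb P'$ be any joint law of a state sequence $S'$ and an output sequence $Y'$ with the following property: given $(S',Y'^{\,t-1})$, the law of $Y'_t$ is a mixture of the laws $Q_{x,S'_t}$, $x\in\mathcal X$. Let $\lambda$ be the law of $S'$, and let $\gamma\ll\lambda$ be another law. Write $\lambda_t$ and $\gamma_t$ for the respective conditional laws of $s_t$ given $s_{>t}$, and put

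$$w_t(y^t,s_{>t})=\mathbb P'(Y'^{\,t}=y^t\,|\,S'_{>t}=s_{>t}).$$

**Lemma 3.** *Let $(Y_t)$ be any adapted process whose conditional laws $q_t$ given $\mathcal F_{t-1}$ satisfy $q_t\ge Q_{\min}$. Then*

$$Z_t=\sum_{u\le t}\log q_u(Y_u)-\int\log w_t(Y^t,s_{>t})\,d\gamma$$

*satisfies*

$$\mathbb E[Z_t|\mathcal F_{t-1}]-Z_{t-1}\le\int\big[G(\gamma_t,q_t)+D(\gamma_t\|\lambda_t)\big]\,d\gamma.\tag{10}$$

*Moreover, $|Z_t|\le c_0t$ and $|Z_t-\mathbb E[Z_t|\mathcal F_{t-1}]|\le2c_0$. If $s_{>t}$ has the same law under $\gamma$ and $\lambda$, then*

$$Z_t\ge\sum_{u\le t}\log q_u(Y_u)-\log\mathbb P'_{Y'^{\,t}}(Y^t).$$

*Proof:* See Appendix C.

We apply Lemma 3 twice. The first application compares the code with a competitor that survives until $\tau$ and has typical states. The second compares it with a competitor that has atypical states from the start. Write $\bar\alpha=1-\alpha$.

**Theorem 1.** *Let $Q_{\min}>0$, and let $(R,E)$ be achievable. Then there are $\alpha\in(0,1]$, $\beta\ge0$, random operating points $(\pi_1,q_1,\rho_1)$ and $(\pi_2,q_2,\rho_2)$, and a random law $\nu$ on $\mathcal S$, such that $\mathbb E\pi_1=\mathbb E\pi_2=\mathbb E\nu=P$ and*

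$$R+\beta\le\alpha\,\mathbb E\rho_1,\tag{11a}$$

$$\bar\alpha\,\mathbb ED(\nu\|P)\le\beta,\qquad-\bar\alpha\,\mathbb E\rho_2\le\beta,\tag{11b}$$

$$E\le\bar\alpha\,\mathbb EG(\nu,q_2),\tag{11c}$$

$$E\le\alpha\min_\mu\mathbb EJ_\mu(q_1)+\bar\alpha\min_\mu\mathbb EJ_\mu(q_2).\tag{11d}$$

*If the codes have a fixed finite look-ahead, then in addition $\beta=0$ and*

$$E\le\bar\alpha\min_\mu\mathbb EJ_\mu(q_2).\tag{12}$$

*Proof:* See Appendix D.

For a DMC, $G(\nu,q)=\max_xD(q\|Q_x)\le C_1$, so (11a) and (11c) give Burnashev's converse.

## IV. Error-exponent lower bound

We modify the scheme of [2] in two ways. The receiver checks the output type in both phases. The transmitter inspects the states of the second phase before it starts the first, and if they are atypical, it tries to fail both checks.

**Theorem 2.** *Let $Q_{\min}>0$ and $0<\alpha<1$. Let $P_{UX|S}$ satisfy $\alpha[I(U;Y)-I(U;S)]\ge R$, and let $q_1$ be its output law. Let $q_2=\sum_sP(s)Q_{x(s),s}$ for some map $x(\cdot)$. Then*

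$$E^*(R)\ge\min\big\{\bar\alpha\,G(P,q_2),\ \alpha J(q_1)+\bar\alpha J(q_2)\big\}.\tag{13}$$

*Proof:* See Appendix E.

Since $G(P,q)\ge J(q)$, usually strictly, the first term corresponds to a steeper line. The term $\alpha J(q_1)$ is the protection that the communication phase supplies for free.

## V. Exact reliability functions

### A. The binary symmetric channel

Suppose that in state $s$ the channel is binary symmetric with crossover probability $p_s\in(0,\frac12]$, and that $p=\sum_sP(s)p_s<\frac12$. With $h$ and $d$ the binary entropy and divergence, put

$$i(q)=h(q)-h(p),\qquad j(q)=d(q\|1-p),\qquad D_0=j(p),$$

$$D_1=\max_\theta\Big\{-\theta p-\sum_sP(s)\log\big(p_s+(1-p_s)e^{-\theta}\big)\Big\}.$$

**Theorem 3.** *Suppose that*

$$\max_{s,s'}\frac{p_s(1-p_{s'})}{p_{s'}(1-p_s)}\le7+4\sqrt3\approx13.9.\tag{14}$$

*Then $C=i(\frac12)$, and for $0<R<C$,*

$$E^*(R)=\max_{q\le1/2:\ i(q)\ge R}\ \min\Big\{D_1\Big(1-\frac R{i(q)}\Big),\ D_0-R\,\frac{D_0-j(q)}{i(q)}\Big\}.\tag{15}$$

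*For every finite $L$, we have $E^*_L(R)=D_0(1-R/C)$. Moreover, $E^*(0^+)=D_0$. If the $p_s$ are not all equal, then $D_1>D_0$ and $E^*(R)>D_0(1-R/C)$ for all $0<R<C$.*

*Proof:* See Appendix F.

The line $D_0(1-R/C)$ is Burnashev's exponent for a transmitter that ignores the state. Thus $E^*_L$ does not converge to $E^*$ as $L\to\infty$ when the $p_s$ differ.

The shape of (15) is explicit. Its first term increases with $q$ and its second decreases. Let $\Delta=D_1-D_0>0$. Above the critical rate $R_c=C\Delta/(\Delta+j(\frac12))$, we have $E^*(R)=D_1(1-R/C)$. Below it, the graph is the curve

$$R=\frac{\Delta\,i(q)}{\Delta+j(q)},\qquad E^*=\frac{D_1\,j(q)}{\Delta+j(q)},\qquad p<q\le\tfrac12.\tag{16}$$

### B. Weak state dependence

The same effect occurs near almost every DMC, over arbitrary finite alphabets.

**Theorem 4.** *Fix $P$ and a positive DMC $Q^0$ for which $D(Q^0_x\|Q^0_{x'})$ is maximized by exactly one ordered pair $(a,r)$, with $a\ne r$. There is $\varepsilon>0$ such that the following holds whenever $\max|Q(y|x,s)-Q^0(y|x)|<\varepsilon$. Put*

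$$q_x=\sum_sP(s)Q_{x,s},\qquad D_0=D(q_a\|q_r),\qquad D_1=G(P,q_a),\qquad\Delta=D_1-D_0\ge0,$$

*and let $q^*$ be the output law of a maximizer in (2). Then $J(q^*)>0$, $E^*(0^+)=D_0$, and*

$$E^*(R)=D_1(1-R/C)\qquad\text{for }\ \frac{C\Delta}{\Delta+J(q^*)}\le R<C.$$

*If $m(s)=\sum_yQ(y|r,s)\,q_a(y)/q_r(y)$ is not constant in $s$, then $\Delta>0$, so $E^*$ is not a straight line.*

*Proof:* See Appendix G.

### C. Deterministic channels

Now let $Y_t=f(X_t,S_t)$, and let $\mathcal Y_s=f(\mathcal X,s)$ be the set of outputs that can be written in state $s$. Here $C=\max H(Y|S)$ [10]. Let $z(y)=P\{s:\mathcal Y_s=\{y\}\}$ be the probability of being stuck at $y$.

**Theorem 5.** *For every deterministic channel and $0<R<C$,*

$$E^*(R)=\max\Big\{\mathbb E\log\frac1{z(Y)}-I(S;Y)\Big\}-R,\tag{17}$$

*where the maximum is over $P_{Y|S}$ with $Y\in\mathcal Y_S$ and $H(Y|S)\ge R$, and $\log(1/0)=\infty$. In particular, $E^*(R)\ge-\log\sum_yz(y)>0$ for all $R<C$.*

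*Proof:* See Appendix H.

Consider a binary memory whose cells are stuck at $0$ or at $1$, each with probability $p/2$, where $0<p<1$. Here $I(S;Y)\ge p\log2$, with equality for uniform inputs. Hence

$$E^*(R)=\log\frac1p+C-R,\qquad C=(1-p)\log2.$$

This exponent is finite, but it tends to $\log(1/p)$ rather than to zero at capacity.

## VI. Numerical results

For the binary symmetric channel with two equiprobable states, the maximization defining $D_1$ can be solved:

$$D_1=\frac{1-2p}2\log\frac{(1-p_0)(1-p_1)}{p_0p_1}.$$

Take $p_0=0.01$ and $p_1=0.1$, so that the ratio in (14) is $11$. Then $C=0.480$, $D_0=2.531$, $D_1=3.023$ and $R_c=0.185$. Table I compares the two exponents. The gain is about $19\%$ at every rate above $R_c$.

**Table I. Reliability with full and with finite look-ahead (nats)**

| $R$ | $0^+$ | 0.0198 | 0.0608 | 0.1014 | 0.1848 | 0.3000 | 0.4000 |
|---|---|---|---|---|---|---|---|
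| $E^*(R)$ | 2.531 | 2.489 | 2.383 | 2.252 | 1.859 | 1.134 | 0.505 |
| $E^*_L(R)$ | 2.531 | 2.427 | 2.210 | 1.996 | 1.557 | 0.950 | 0.423 |

Outside the range (14), the departure from a line can be arbitrarily large. Keep $p_1=0.1$ and let $p_0\to0$. Taking $\mu$ in (11d) to be the point mass on the worse state gives $E^*(R)\le\log20$ at all rates. Yet Theorem 2 gives $E^*(R)\ge D_1(1-R/C)$ near capacity, and $D_1\to\infty$.

## VII. Conclusions

Advance knowledge of the state lets the communication phase protect the confirmation phase. As a result, Burnashev's line can fail on a memoryless channel without cost constraints. We have determined the resulting reliability function at all rates for two families of channels, and at zero rate and high rates for a third.

We have not determined it for every Gelfand–Pinsker channel, and Theorems 1 and 2 need not meet. The upper bound allows the transmitter to describe future states to the receiver, through $\beta$, whereas our scheme never does so. Finding the best use of such descriptions is the main remaining problem.

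## Appendix A: Proof of Lemma 1

The geometric law maximizes entropy on the positive integers for a given mean. Since $\mathbb E\tau\le N$, this gives $H(\tau)\le\log(eN)$.

Since $\Pi_\tau$ is an $\mathcal F_\tau$-measurable law, $H(W|\mathcal F_\tau)\le\mathbb E[-\log\Pi_\tau(W)]$. Either $\Pi_\tau(W)\ge N^{-2}$ or $\tau=T$, so this is at most $2\log N+H(W|Y^T)$. Fano's inequality gives the second claim.

Next we bound $\mathbb P(W'=W)$. For $\sigma=0$ it equals $1/M$. For $\sigma=\tau$, let $A_t$ be the set of $m$ for which $W=m$ would give $\tau=t$. This set is a function of $Y^t$, and it is empty if $T<t$. For $m\in A_t$,

$$\Pi_t(m)\le\Pi_{t-1}(m)/Q_{\min}\le N^{-2}/Q_{\min}.$$

On $\{\tau=t\}$, the law of $W$ given $\mathcal F_\tau$ is $\Pi_t$ conditioned on $A_t$. Hence

$$\mathbb P(W'=W)=\sum_t\mathbb E\sum_{m\in A_t}\frac{\Pi_t(m)^2}{\Pi_t(A_t)}\le\sum_t\frac{\mathbb P(T\ge t)}{N^2Q_{\min}}=\frac1{NQ_{\min}}.$$

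Finally, $\Lambda_\sigma$ is the divergence between the law of $(W',\sigma,Y^T)$ and the law of $(W,\sigma,Y^T)$. The event that $\hat W$ differs from the first coordinate has probability at least $1-P_e-\mathbb P(W'=W)$ under the former, and $P_e$ under the latter. Data processing and $d(u\|v)\ge u\log(1/v)-\log2$ complete the proof. ∎

## Appendix B: Proof of Lemma 2

The argument is a stopped form of the sum identity in the Gelfand–Pinsker converse. Let $\Psi_t=D(\mathbb P_{U_t|\mathcal F_t}\|\mathbb P_{U_t})\ge0$, so that $\Psi_0=0$. Write $\Psi'_t=D(\mathbb P_{U_t|\mathcal F_{t-1}}\|\mathbb P_{U_t})$. The mutual informations in the next two displays are computed under the conditional law given $\mathcal F_{t-1}$.

Since $U_{t-1}=(S_t,U_t)$, the chain rule gives

$$\Psi_{t-1}=\Psi'_t+I(U_t;S_t)+D(\pi_t\|P).$$

It also gives

$$\mathbb E[\Psi_t|\mathcal F_{t-1}]=\Psi'_t+I(U_t;Y_t)+\iota_t,\qquad\iota_t=I(U_t;1_{\{\tau=t\}}|Y_t).$$

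So $\Psi_t$ has drift $\rho_t+\iota_t$. We have $\iota_t=0$ for $t>\tau$, and $\sum_t\mathbb E\iota_t\le H(\tau)$ by the chain rule for entropy.

The $\rho_t$ are bounded and $\mathbb ET<\infty$. Stopping at truncated times and using Fatou's lemma, we obtain

$$\mathbb E\Psi_\tau\le\mathbb E\sum_{t\le\tau}\rho_t+H(\tau),\qquad\mathbb E\Psi_T\le\mathbb E\Psi_\tau+\mathbb E\sum_{\tau<t\le T}\rho_t.$$

Now $\mathbb E\Psi_\tau=\log M-H(W|\mathcal F_\tau)+B$, while $\mathbb E\Psi_T\ge\log M-H(W|\mathcal F_T)\ge\log M-H(W|\mathcal F_\tau)$. This proves (9). ∎

## Appendix C: Proof of Lemma 3

Fix $y^{t-1}$ and $s_{>t}$, and write $w(s)=w_{t-1}(y^{t-1},(s,s_{>t}))$. Then

$$w_t(y^t,s_{>t})=\sum_s\lambda_t(s)\,w(s)\,K_s(y_t),$$

where $K_s$ is a mixture of the laws $Q_{x,s}$. Put

$$\phi(y)=\log q_t(y)-\log\sum_s\lambda_t(s)w(s)K_s(y).$$

By the definition of $k_s$,

$$\sum_s\lambda_t(s)w(s)e^{k_s(\phi)}\le\sum_s\lambda_t(s)w(s)\sum_yK_s(y)e^{\phi(y)}=1.$$

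Gibbs' inequality therefore gives $\sum_s\gamma_t(s)[\log w(s)+k_s(\phi)]\le D(\gamma_t\|\lambda_t)$. Combining this with (3),

$$\langle q_t,\phi\rangle\le G(\gamma_t,q_t)+D(\gamma_t\|\lambda_t)-\sum_s\gamma_t(s)\log w(s).$$

Integrating over $s_{>t}$ with respect to $\gamma$ yields (10).

The two bounds on $Z_t$ follow because $q_t$ and $K_s$ take values in $[Q_{\min},1]$. The last claim is Jensen's inequality, since $\int w_t\,d\lambda=\mathbb P'_{Y'^{\,t}}(y^t)$. ∎

## Appendix D: Proof of Theorem 1

Take a sequence of codes achieving $(R,E)$. Since $R>0$, eventually $M>N^2$.

We use the following estimate several times. Suppose that for each $b\ge1$ we have at most $b+1$ random variables $\Sigma$, each a sum of $b$ martingale differences bounded by a fixed constant. Azuma's inequality and a union bound give

$$\mathbb E\sup_{b,\Sigma}\,(|\Sigma|-\delta b)^+\le K_\delta<\infty\qquad\text{for every }\delta>0.\tag{18}$$

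Hence any random selection among these variables with $\mathbb Eb\le N$ has $\mathbb E|\Sigma|=o(N)$. The selection need not be a stopping time.

*Step 1: a competitor drawn at time $\tau$.* Condition on $\mathcal F_\tau$ and $W'=m$. Let $\mathbb P'$ be the law of $(S_{>\tau},Y_{>\tau})$ given $\mathcal F_\tau$ and $W=m$. Apply Lemma 3 from time $\tau$ onward with $\gamma=\lambda$. Optional stopping is valid because $|Z_t|\le c_0t$, and it gives

$$\Lambda_\tau\le\mathbb E\sum_{\tau<t\le T}G(\nu_t,q_t),\qquad\nu_t=\mathbb P(S'_t=\cdot\,|\,S'_{>t},W',\mathcal F_\tau).$$

The chain rule, taken backward in time, gives $\mathbb E\sum_{t>\tau}D(\nu_t\|P)\le B$.

*Step 2: a competitor drawn at time $0$.* Condition on $W'=m$, and let $\mathbb P'$ be the law of $(S,Y)$ given $W=m$. Then $\lambda=P^\infty$. Fix laws $\mu_1,\mu_2$ on $\mathcal S$. For each pair $a\le b$, apply Lemma 3 with

$$\gamma=\mu_1^{\,a}\times\mu_2^{\,b-a}\times P^\infty.$$

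This gives, on every sample path,

$$\sum_{t\le b}\log q_t(Y_t)-\log\mathbb P'_{Y'^{\,b}}(Y^b)\le\sum_{t\le a}J_{\mu_1}(q_t)+\sum_{a<t\le b}J_{\mu_2}(q_t)+\Sigma^{a,b},$$

where $\Sigma^{a,b}$ is a sum of $b$ martingale differences bounded by $2c_0$.

Evaluate this at $(a,b)=(\tau,T)$. The law $q_t$ conditions on more than $Y^{t-1}$, so nonnegativity of divergence gives $\mathbb E\sum_{t\le T}\log q_t(Y_t)\ge\mathbb E\log\mathbb P(Y^T)$. With (18), we obtain

$$\Lambda_0\le\mathbb E\sum_{t\le\tau}J_{\mu_1}(q_t)+\mathbb E\sum_{\tau<t\le T}J_{\mu_2}(q_t)+o(N).$$

*Step 3: the means.* Since $\{\tau\ge t\}\in\mathcal F_{t-1}$, (18) gives

$$\mathbb E\sum_{t\le\tau}\pi_t(s)=\mathbb E\sum_{t\le\tau}1_{\{S_t=s\}}=P(s)\,\mathbb E\tau+o(N).$$

The same holds with $T$ in place of $\tau$. In Step 1, $T$ is independent of $(W',S')$ given $\mathcal F_\tau$, and the unconditional law of $S'$ is $P^\infty$. Hence

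$$\mathbb E\sum_{\tau<t\le T}\nu_t(s)=\mathbb E\sum_{\tau<t\le T}1_{\{S'_t=s\}}=P(s)\,\mathbb E[T-\tau]+o(N).$$

*Step 4: the limit.* Consider the measures

$$\frac1N\,\mathbb E\sum_{t\le\tau}\delta_{(\pi_t,q_t,\rho_t)}\qquad\text{and}\qquad\frac1N\,\mathbb E\sum_{\tau<t\le T}\delta_{(\pi_t,q_t,\rho_t,\nu_t)}.$$

They live on fixed compact sets. By Lemmas 1 and 2, both $B/N$ and $(\log M)/N$ are bounded. Pass to a subsequence along which both measures converge weakly and $B/N\to\beta$.

The limits have masses $\alpha$ and $\bar\alpha$. After normalization they define the random objects in the theorem. If $\bar\alpha=0$, take any second point with $\pi_2=\nu=P$. All the functions involved are continuous, so Lemmas 1 and 2 and Steps 1–3 give (11). Since $R>0$, (11a) forces $\alpha>0$.

*Step 5: finite look-ahead.* Given $(W,\mathcal F_\tau)$, the states after time $\tau+L$ are i.i.d. with law $P$ and independent of the earlier states. Thus $B\le L\max_s\log(1/P(s))$, and $\beta=0$.

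In Step 1, $\lambda$ is now the product of a law on $\mathcal S^L$ and $P^\infty$. For each $b$, form $\gamma$ from $\lambda$ by replacing $P$ with $\mu$ in coordinates $L+1,\dots,b$. Apply Lemma 3 and (18) at $b=T-\tau$, as in Step 2. This gives

$$\Lambda_\tau\le\mathbb E\sum_{\tau<t\le T}J_\mu(q_t)+Lc_0+o(N),$$

and (12) follows. ∎

## Appendix E: Proof of Theorem 2

By continuity in $\alpha$, we may assume that $\alpha[I(U;Y)-I(U;S)]>R$. Fix $\delta>0$. Call a type *close* to a law if their $\ell_1$ distance is at most $\delta$. Below, $c$ denotes constants that depend only on the channel.

*The alarm.* Consider a block of length $n$ whose states have type $\nu$, and a target law $q$. Let $\phi$ attain $G(\nu,q)$. To *raise the alarm*, the transmitter sends in state $s$ an input attaining $k_s(\phi)$. Then

$$\mathbb E\big[e^{\sum_t\phi(Y_t)}\,\big|\,S\big]=e^{n\sum_s\nu(s)k_s(\phi)}.$$

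By Markov's inequality,

$$\mathbb P(\text{the output type is close to }q\,|\,S)\le e^{-n[G(\nu,q)-c\delta]}.\tag{19}$$

A state type $\nu$ has probability at most $e^{-nD(\nu\|P)}$. So the average of (19) over the states is at most $(n+1)^{|\mathcal S|}e^{-n[J(q)-c\delta]}$.

*One round.* A round has two phases, of lengths $n_1=\lceil\alpha n\rceil$ and $n_2=n-n_1$. Take a Gelfand–Pinsker code of length $n_1$ with $\lceil e^{nR}\rceil$ messages. We use the standard random binning construction [10], [22, Sec. 7.6], followed by expurgation. For every message, with probability tending to one uniformly, the decoder is correct and the output type is close to $q_1$.

The transmitter first inspects the states of phase 2.

- If their type is not close to $P$, it raises the alarm in both phases, with targets $q_1$ and $q_2$.
- Otherwise it sends the message in phase 1 and learns the receiver's estimate through feedback. In phase 2, it sends $x(S_t)$ if the estimate is correct, and raises the alarm with target $q_2$ if it is not.

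The receiver accepts its estimate if the two output types are close to $q_1$ and $q_2$. Otherwise a new round begins.

*Analysis.* A round ends in a correct acceptance with probability tending to one. A wrong acceptance requires either both alarms of the first case to fail, or the alarm of the second case to fail. The function $G$ is Lipschitz in $\nu$, so the probability of a wrong acceptance is at most

$$(n+1)^{2|\mathcal S|}\,e^{-n_1J(q_1)-n_2J(q_2)+cn\delta}+e^{-n_2G(P,q_2)+cn\delta}.$$

Different rounds use disjoint states, so they are i.i.d. given the message. Hence $N=n(1+o(1))$, and $P_e$ is at most $1+o(1)$ times the last display. Let $n\to\infty$ and then $\delta\to0$. ∎

## Appendix F: Proof of Theorem 3

Put $\ell=\log\frac{1-p}p$. By symmetry, we identify an output law with its smaller probability $q\le\frac12$. Then (3) becomes

$$G(\nu,q)=\max_\theta\Big\{-\theta q-\sum_s\nu(s)k_s(\theta)\Big\},\qquad k_s(\theta)=\log\big(p_s+(1-p_s)e^{-\theta}\big).$$

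The maximizer $\theta$ is nonnegative, and $\partial_qG=-\theta$. It solves

$$\sum_s\nu(s)r_s=q,\qquad r_s=\frac{(1-p_s)e^{-\theta}}{p_s+(1-p_s)e^{-\theta}}.$$

In particular, $D_1=G(P,p)$.

*Step 1: operating points.* Given $U=u$, let $e_u=\sum_s\pi_u(s)p_s$. Both outputs then have probability at least $e_u$. By data processing,

$$H(q_u)+D(\pi_u\|P)\ge h(e_u)+d(e_u\|p)=h(p)+\ell(e_u-p).$$

So every random operating point with $\mathbb E\pi=P$ satisfies

$$\mathbb E\rho\le\mathbb E\,i(q),\qquad\mathbb Eq\ge p.\tag{20}$$

Uniform inputs attain $\rho=i(\frac12)$, so $C=i(\frac12)$.

*Step 2: achievability.* In Theorem 2, take $U=X$ independent of $S$ with output law $q$. Take $\alpha=R/i(q)$ and $x(s)\equiv0$. By (5), $J\ge j$, so (13) gives the lower bound in (15). Ignoring the state and using (1) gives $E^*_L(R)\ge D_0(1-R/C)$.

*Step 3: concavity.* We claim that

$$G(\nu,q)+2i(q)-2D(\nu\|P)\quad\text{is concave in }(\nu,q).\tag{21}$$

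Let $v$ be the variance of $r_s$ under $\nu$. Along a direction $(\dot\nu,\dot q)$, implicit differentiation gives

$$G''=\frac{\big(\dot q-\sum_s\dot\nu(s)r_s\big)^2}{q(1-q)-v}.$$

Let $r_-$ and $r_+$ be the smallest and largest $r_s$, and write their odds as $g/\omega$ and $g\omega$. Condition (14) says that $\omega+1/\omega\le4$. Using $v\le(r_+-q)(q-r_-)$ and then Cauchy–Schwarz,

$$1-\frac v{q(1-q)}\ge\frac{r_+r_-}q+\frac{(1-r_+)(1-r_-)}{1-q}\ge\Big(\sqrt{r_+r_-}+\sqrt{(1-r_+)(1-r_-)}\Big)^2.$$

The right side equals

$$\frac{(1+g)^2}{(1+g)^2+g(\omega+1/\omega-2)}\ge\frac23.$$

Put $x^2=\sum_s\dot\nu(s)^2/\nu(s)$ and $y^2=\dot q^2/(q(1-q))$, with $x,y\ge0$. Since $\sum_s\dot\nu(s)=0$, we have $|\sum_s\dot\nu(s)r_s|\le x\sqrt v$. Therefore

$$G''\le\tfrac32\big(y+x/\sqrt3\big)^2\le2(x^2+y^2).$$

The second derivatives of $i(q)$ and $-D(\nu\|P)$ are $-y^2$ and $-x^2$. This proves (21), with boundary values of $\nu$ covered by continuity.

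*Step 4: the bound (11d).* For $q_0\in[p,\frac12]$, let $\theta_0=\ell+h'(q_0)$ and $\mu(s)\propto P(s)e^{k_s(\theta_0)}$. Direct substitution shows that $\theta_0$ attains $G(\mu,q_0)$ and that $J_\mu(q_0)=j(q_0)$. By (21), the function $J_\mu+2i$ lies below its tangent at $q_0$:

$$J_\mu(q)+2i(q)\le j(q_0)+2i(q_0)+(h'(q_0)-\ell)(q-q_0).\tag{22}$$

Now let $(R,E)$ be achievable, and apply Theorem 1. Choose $q_0$ so that $i(q_0)=\mathbb E\,i(q_1)$. By (11a) and (20),

$$R+\beta\le\alpha\,i(q_0).$$

Jensen's inequality gives $\mathbb Eq_1\ge q_0$, and $h'(q_0)\le\ell$. So (22) yields $\min_\mu\mathbb EJ_\mu(q_1)\le j(q_0)$.

Next use (22) with $p$ in place of $q_0$, for which the linear term vanishes. Together with (20) and (11b), it yields $\bar\alpha\min_\mu\mathbb EJ_\mu(q_2)\le\bar\alpha D_0+2\beta$. Thus (11d) gives

$$E\le D_0-\alpha\,(D_0-j(q_0))+2\beta.\tag{23}$$

With finite look-ahead, $\beta=0$, and (12) gives $E\le\bar\alpha D_0\le D_0(1-R/C)$.

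*Step 5: the bound (11c).* At $\theta=2\ell$, the quantity $r_s$ is a convex function of $p_s$ that takes the value $p$ at $p_s=p$. Hence $\sum_sP(s)r_s\ge p$ there. Since each $r_s$ decreases in $\theta$, the maximizer for $G(P,p)$ is at least $2\ell$.

The concave function $G(P,q)+2i(q)$ therefore has nonpositive slope at $q=p$. By (21), Jensen's inequality and $\mathbb Eq_2\ge p$,

$$\mathbb E\big[G(\nu,q_2)+2i(q_2)-2D(\nu\|P)\big]\le D_1.$$

With (20), (11b) and (11c), this gives

$$E\le\bar\alpha D_1+4\beta.\tag{24}$$

*Step 6: eliminating $\beta$.* We need two facts. First, direct computation gives

$$D_0-j(q)=2i(q)+d(q\|p)\ge2i(q).$$

Second, $D_1\ge D_0\ge4C$. Indeed, with $u=1-2p$,

$$D_0=\sum_{k\ge1}\frac{2u^{2k}}{2k-1},\qquad C=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}.$$

Substitute $\alpha\ge(R+\beta)/i(q_0)$ into (23) and (24). By these two facts, the resulting coefficients of $\beta$ are nonpositive. What remains is the pair of terms in (15), evaluated at $q_0$. This proves (15).

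Formula (15) gives $D_0(1-R/C)\le E^*(R)\le D_0-2R$, so $E^*(0^+)=D_0$. If the $p_s$ differ, taking $\theta=2\ell$ and using strict concavity of the logarithm gives $D_1>D_0$. Both terms of (15) at $q=\frac12$ then exceed $D_0(1-R/C)$. ∎

## Appendix G: Proof of Theorem 4

*Achievability.* By (5), $D_1\ge J(q_a)\ge D_0$. Also $J(q^*)>0$, since $q^*$ cannot equal both $q_a$ and $q_r$. Theorem 2 with $\alpha=R/C$, $q_1=q^*$ and $q_2=q_a$ gives both lower bounds.

Taking $\phi=\log(q_a/q_r)$ in (3) gives $\Delta\ge-\sum_sP(s)\log m(s)$. Since $\sum_sP(s)m(s)=1$, this is positive unless $m$ is constant.

*Converse.* We show that there are constants $\kappa>1$ and $\eta>0$ with the following property. For all $(Q,\mu)$ near $(Q^0,P)$, we have $(\kappa+\eta)C\le D_1$, and there are vectors $\xi,\zeta$ such that

$$G(\nu,q)+\kappa\rho-\eta D(\nu\|\mu)\le G(\mu,q_a)+\langle\xi,\pi-P\rangle+\langle\zeta,\nu-\mu\rangle\tag{25}$$

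for every $\nu$ and every operating point.

*Step 1: the channel $Q^0$.* Let $D^0=D(Q^0_a\|Q^0_r)$, and let $g>0$ be its gap to the next largest value of $D(Q^0_x\|Q^0_{x'})$. For $Q^0$ we have $G(\nu,q)=\max_{x'}D(q\|Q^0_{x'})$ and $\rho\le I(X;Y)$. With $t=\mathbb P(X\ne a)$,

$$D(q\|Q^0_{x'})+I(X;Y)=\mathbb E\,D(Q^0_X\|Q^0_{x'})\le D^0-gt,$$

$$I(X;Y)\le\mathbb E\,D(Q^0_X\|Q^0_a)\le D^0t.$$

Taking $\kappa=1+g/(2D^0)$, we get

$$G(\nu,q)+\kappa\rho\le D^0-gt/2.\tag{26}$$

At a capacity-achieving input, (26) shows that $\kappa C^0<D^0$, where $C^0$ is the capacity of $Q^0$. Choose $\eta>0$ with $(\kappa+\eta)C^0<D^0$. By continuity, $(\kappa+\eta)C\le D_1$ for $Q$ near $Q^0$.

*Step 2: a local tangent bound.* We have $G=\max_uG_u$, where $u:\mathcal S\to\mathcal X$ and $G_u$ is defined by fixing $x=u(s)$ in $k_s$. For $Q^0$,

$$G_u(P,Q^0_a)\le\sum_sP(s)D(Q^0_a\|Q^0_{u(s)}),$$

which is less than $D^0$ unless $u\equiv r$. Hence $G=G_r$ near $(Q,\nu,q)=(Q^0,P,Q^0_a)$.

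The objective defining $G_r$ has a negative definite Hessian in $\phi$ modulo constants. By the implicit function theorem, $G_r$ is smooth in $(Q,\nu,q)$. For $Q^0$ it equals $D(q\|Q^0_r)$, so $G_r+\kappa H(q)+\eta H(\nu)$ has a negative definite Hessian in $(\nu,q)$.

This function is therefore concave on a fixed convex neighborhood $\mathcal N$ of $(P,Q^0_a)$, for all $Q$ near $Q^0$. Its tangent at $(\mu,q_a)$ gives, on $\mathcal N$,

$$G(\nu,q)-\eta D(\nu\|\mu)\le G(\mu,q_a)+\langle\zeta,\nu-\mu\rangle+F(q),$$

$$F(q)=\langle\phi,q-q_a\rangle+\kappa D(q\|q_a).$$

As $(Q,\mu)\to(Q^0,P)$, we have $\zeta\to0$ and $\phi\to\log(Q^0_a/Q^0_r)$.

*Step 3: proof of (25) on $\mathcal N$.* By (6),

$$F(q)+\kappa\rho=\mathbb E\big[F(q_U)-\kappa D(\pi_U\|P)\big].$$

Fix $U=u$ and put $q^\circ=\sum_s\pi_u(s)Q_{a,s}$. Then $q_u$ is the average of the laws $q^\circ+Q_{x,s}-Q_{a,s}$ under the conditional law of $(X,S)$. For $x=a$ such a law equals $q^\circ$. For $x\ne a$ it is near $Q^0_x$.

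In the limit $(Q,\mu)\to(Q^0,P)$ we have $F(Q^0_a)=0$, while for $x\ne a$,

$$F(Q^0_x)=D(Q^0_x\|Q^0_r)-D^0+(\kappa-1)D(Q^0_x\|Q^0_a)\le-g/2.$$

Since $F$ is convex, it follows that $F(q_u)\le F(q^\circ)$ for $(Q,\mu)$ near $(Q^0,P)$.

Data processing gives $D(q^\circ\|q_a)\le D(\pi_u\|P)$. Hence

$$F(q_u)-\kappa D(\pi_u\|P)\le\langle\xi,\pi_u-P\rangle,\qquad\xi(s)=\langle\phi,Q_{a,s}-q_a\rangle.$$

Averaging over $U$ proves (25) on $\mathcal N$. Note that $\xi\to0$ in the limit.

*Step 4: proof of (25) outside $\mathcal N$.* Here either $\|\nu-P\|$ or $t$ is bounded below by a positive constant. Keep $\nu$ and the law of $(U,S,X)$, and replace $(Q,\mu)$ by $(Q^0,P)$. By (26), the left side of (25) is then below $D^0$ by a fixed margin, while the right side equals $D^0$. Both sides converge uniformly in $\nu$ and in the law of $(U,S,X)$ as $(Q,\mu)\to(Q^0,P)$. This proves (25).

*Step 5: conclusion.* Take $\mu=P$ in (25), and use (11a)–(11c). We obtain

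$$E\le\bar\alpha D_1+(\kappa+\eta)\beta\le D_1(\bar\alpha+\beta/C)\le D_1(1-R/C).$$

Next take $\nu=\mu$ with $\mu(s)=P(s)m(s)$, which is near $P$. The vector $\log(q_a/q_r)$ is a stationary point of the objective defining $G_r(\mu,q_a)$, and it gives $J_\mu(q_a)=D_0$. Hence (25) yields $\mathbb EJ_\mu(q_k)\le D_0-\kappa\,\mathbb E\rho_k$ for $k=1,2$. By (11a), (11b) and (11d), $E\le D_0-\kappa R$. ∎

## Appendix H: Proof of Theorem 5

*Converse.* We may assume that $z(y)>0$ for every writable $y$, since otherwise (17) is infinite. Condition all laws on $V$, and define

$$\bar P(s,y)=\frac1N\,\mathbb E\sum_{t\le T}1_{\{S_t=s,\,Y_t=y\}}.$$

By (18), the state marginal of $\bar P$ tends to $P$.

Under every message, a word $y^t$ has probability at least $\prod_uz(y_u)$. The bound on $\Lambda_0$ in Appendix A does not use positivity of the kernel. Therefore

$$\Big(1-P_e-\frac1M\Big)\log\frac1{P_e}-\log2\le\Lambda_0\le N\,\mathbb E_{\bar P}\log\frac1{z(Y)}-H(Y^T).$$

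We have $H(Y^T)\ge I(W;Y^T)+I(S;Y^T|W)$. Fano's inequality gives $I(W;Y^T)\ge(1-P_e)\log M-\log2$. Superadditivity of divergence against a product law, followed by convexity, gives

$$I(S;Y^T|W)\ge\mathbb E\sum_{t\le T}D(\mathbb P_{S_t|W,Y^T}\|P)\ge N\,I_{\bar P}(S;Y).$$

For fixed $S$, the product $\prod_{t\le T}\bar P(y_t|S_t)$ is a subprobability on stopped output words. Hence

$$I(W;Y^T)\le H(Y^T|S)\le N\,H_{\bar P}(Y|S).$$

Any limit point of $\bar P$ is thus feasible in (17), and it gives the required upper bound.

*Achievability.* By mixing with a capacity-achieving kernel and using continuity, it suffices to treat $P_{Y|S}$ with $H(Y|S)>R$. Fix a small $\delta>0$. Let $M=\lceil e^{nR}\rceil$, and let $\mathcal T$ be the set of words of length $n$ whose type is within $\delta$ of $P_Y$.

In each round, use the common randomness to label the words of $\mathcal T$ independently. A word receives each label $m\in[M]$ with probability $b=e^{-n(H(Y|S)-\delta)}$, and otherwise stays unlabeled. The total labeling probability $\vartheta=Mb$ is exponentially small. Words outside $\mathcal T$ are unlabeled.

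The transmitter writes a word carrying its message if it can. Otherwise it writes an unlabeled word if it can. The receiver stops when it sees a labeled word.

With probability tending to one, the states allow at least $e^{n(H(Y|S)-\delta/2)}$ words of $\mathcal T$ to be written. So a round succeeds with probability tending to one, and $N=n(1+o(1))$.

An error requires every writable word to be labeled. If exactly $k$ positions are not stuck, at least $2^k\ge k+1$ words are writable. This event then has probability at most $\vartheta^{k+1}$, and it is impossible unless some word of $\mathcal T$ is writable.

Fix $\epsilon\in(0,1)$ and put $\tilde z=\max(z,\epsilon)$. The probability that a given $y^n$ is writable and exactly $k$ positions are not stuck is at most $(n/\epsilon)^k\prod_t\tilde z(y_t)$. For large $n$, the error probability of a round is therefore at most

$$\vartheta\sum_{k\ge0}\Big(\frac{n\vartheta}\epsilon\Big)^k\sum_{y^n\in\mathcal T}\prod_t\tilde z(y_t)\le2\vartheta\,\exp\Big\{n\Big[H(Y)-\mathbb E\log\frac1{\tilde z(Y)}+o_\delta(1)\Big]\Big\}.$$

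Letting $n\to\infty$, then $\delta\to0$, and then $\epsilon\to0$ gives (17).

Finally, $R\le H(Y|S)$ implies that the value of (17) is at least

$$\mathbb E\log\frac1{z(Y)}-H(Y)\ge-\log\sum_yz(y).$$

This is positive because $C>0$ requires a state that is not stuck. ∎
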